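# Learning Product Rankings in Plain Sight of Fake Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms learn product rankings from clicks, and sellers hire fake users to distort what is learned. Existing defenses rely either on knowing the number $F$ of fake users or on random choices that these users cannot observe. We ask whether a platform can do without both. In the cascade model with position-dependent exit probabilities, the answer depends on whether the platform knows the exit probabilities. Suppose that they are bounded away from zero and one, and that a constant fraction of customers would accept none of the $n$ products. If the exit probabilities are unknown, each fake user can cost $e^{\Omega(n)}$ clicks. If they are known, we give a deterministic algorithm that knows neither $F$ nor the horizon. Its regret is $O(nF/\log n)$ plus a term that is polynomial in $n$ and the inverse gap and does not grow with time. The coefficient $n/\log n$ is optimal, even for a platform that is told $F$.

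**Key words:** product ranking, fake users, robust learning, position bias, deterministic algorithms

## 1. Introduction

A product ranking is public. A click farm can load a results page, see where each product stands, and only then decide whether to send a fake user. A defense is therefore more dependable if it does not need to surprise the attacker.

Golrezaei, Manshadi, Schneider, and Sekar (2020) model this contest and give two algorithms. FAR is deterministic and pays $O(n^2)$ per fake user, but it must be told the fakeness budget $F$. FORC does not need $F$, but it draws a learning level at random, and its analysis assumes that fake users arrive independently of the draw. In multi-armed bandits, some such assumption is necessary. If the attacker sees the chosen arm and the budget is unknown, no algorithm has regret $O(F)+o(T)$ over $T$ rounds (Bogunovic et al. 2021).

The ranking model differs from that setting in two ways. Every product is displayed, and customers leave gradually as they scroll. Also, a fake user can create a session but cannot edit the session of a real customer. This suggests a question: *can a platform that hides nothing be robust to an unknown number of fake users?*

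**Summary of Contributions.** Call an algorithm *transparent* if fake users see each ranking before deciding whether to arrive. Its *price* is the coefficient $p$ in a regret bound $pF+o(T)$. In this summary, the exit probabilities are bounded away from zero and one, and a constant fraction of customers would accept no product.

1. Without knowledge of the exit probabilities, every transparent algorithm that learns the optimal ranking has price $e^{\Omega(n)}$ (Theorem 1).
2. With this knowledge, a deterministic algorithm, *Exposure-Credit Ranking (ECR)*, has price $O(n/\log n)$. The rest of its regret does not depend on $T$ (Theorem 2).
3. No transparent algorithm has price $o(n/\log n)$, even if it knows $F$ (Theorem 3).

We also determine the optimal price when customers are very impatient (Corollary 1). The exit probabilities do not affect which ranking is optimal, and neither FAR nor FORC uses them. Yet knowing them reduces the price exponentially.

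**Why Exit Probabilities Matter.** Few real customers reach the last position. A few fake users who scroll there without clicking can ruin the click-through rate of the product shown there, and keep it at the bottom. A platform that knows the exit probabilities can divide clicks by *predicted* traffic instead of observed traffic. Understating a product then requires displacing a constant fraction of all customers, wherever the product is shown.

**Exposure-Credit Ranking (ECR) Algorithm.** Overstating a product remains cheap at low positions. ECR therefore makes products earn their exposure. A product that performs well gains credit equal to the exposure at which it performed. A good product doubles its exposure repeatedly and rises quickly. A bad product rises only while the attacker pays in proportion to its exposure.

Section 2 reviews related work and Section 3 gives the model. Sections 4–6 present the three results, and Section 7 concludes. Proofs omitted from the text are in the appendices.

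## 2. Related Work

*Ranking with Corrupted Data.* FORC builds on the randomized levels of Lykouris et al. (2018). For cascading bandits, Xie et al. (2025) obtain a bound multiplicative in an unknown budget. Ghaffari et al. (2025) state an additive bound $O(nF+n\log T/\Delta)$, with $\Delta$ the gap, using randomized model selection. Our algorithm uses no randomness, its coefficient is $o(n)$ in the regime above, and its bound is free of $T$. In exchange, it needs known exit probabilities that are less than one.

*Attackers Who See the Action.* Bogunovic et al. (2021) show that an algorithm with uncorrupted regret $R$ can be driven to linear regret with budget $2R$. For $K$ arms, Wang et al. (2024) obtain the optimal corruption term $\Theta(KF)$ when $F$ is known, and regret $\tilde O(\sqrt{KT}+KF^2)$ when it is not. Our lower bounds extend the imitation arguments of this literature.

Known ways around the impossibility include verified samples (Rangi et al. 2022) and diverse contexts that provide free exploration (Bogunovic et al. 2021). Our platform verifies nothing, and its free feedback on the last position is exponentially rare. Without corruption, Degenne et al. (2018) showed that rare free observations permit bounded regret.

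*Techniques.* Correcting clicks by known examination probabilities is standard (Lagrée et al. 2016, Joachims et al. 2017). So is implementing an exposure vector by a mixture of rankings (Singh and Joachims 2018). We use the polymatroid greedy procedure of Edmonds (1970), and a discrete form of the shadow construction of Beiglböck and Juillet (2016). Letting errors decay across doubling epochs follows Gupta et al. (2019). Our credits resemble the reputations of Resnick and Sami (2007), but they belong to products and require no user identities.

## 3. Model

There are $n\ge2$ products with unknown click probabilities $1>\mu_1\ge\dots\ge\mu_n\ge0$, not all equal. The platform does not know this order. Let $\Delta_j=\mu_j-\mu_{j+1}$, and let $\Delta$ be the smallest positive $\Delta_j$. The probability that a customer would accept no product is
$$s=\prod_{i=1}^n(1-\mu_i).$$

**Customers' Search Model.** We use the model of Golrezaei et al. (2020). A ranking $\pi$ puts product $\pi(k)$ in position $k$. A real customer starts at position one. At position $k$ she clicks with probability $\mu_{\pi(k)}$, which ends her session. Otherwise she exits with probability $q_k$, where $q_n=1$, or moves on.

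Let $Q_k=\prod_{l<k}(1-q_l)$ be the *visibility* of position $k$, and let $S_k=S_k(\pi)=\prod_{l<k}(1-\mu_{\pi(l)})$. The outcome of a session has law
$$P_\pi(\text{click at }k)=Q_kS_k\mu_{\pi(k)},\qquad P_\pi(\text{exit at }k\text{ without a click})=(Q_k-Q_{k+1})S_{k+1}.\tag{1}$$
The identity ranking $\pi^\star$ maximizes the probability of a click, and $\pi$ loses
$$r(\pi)=\sum_{k=1}^n(Q_k-Q_{k+1})\big(S_{k+1}(\pi)-S_{k+1}(\pi^\star)\big).\tag{2}$$
Every term is nonnegative. In particular, $r(\pi)\ge q_1(\mu_1-\mu_{\pi(1)})$.

**Online Ranking Problem.** In round $t$, the platform displays $\pi_t$, possibly chosen at random. An attacker knows the instance, the history, and $\pi_t$. It either sends a fake user, who produces any outcome it likes, or lets a fresh real customer produce an outcome from $P_{\pi_t}$. The platform sees only the outcome.

For deterministic algorithms this is the attacker of Golrezaei et al., since $\pi_t$ can be computed from the history. We define
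$$\mathrm{Reg}_T(F)=\sup\ \mathbb E\sum_{t=1}^Tr(\pi_t),$$
where the supremum is over attackers that send at most $F$ fake users.

**Definition 1 (Price).** An algorithm has price $p\ge1$ on an instance if there is a function $A(T)=o(T)$ with $\mathrm{Reg}_T(F)\le pF+A(T)$ for all $T$ and $F$.

**Remark 1.** Golrezaei et al. count only the clicks of real customers. The two notions of regret differ by at most $F$, so the prices differ by at most one.

**Information Settings.** The budget $F$ is unknown unless we say otherwise. The vector $q$ is unknown in Section 4 and known afterwards. Our lower bounds allow the algorithm to know $T$.

## 4. Unknown Exit Probabilities: An Exponential Price

**Theorem 1 (Non-Robustness without Exit Probabilities).** *Consider instances with distinct positive click probabilities and $q_1,\dots,q_{n-1}\in(0,1)$. Suppose that a transparent algorithm is not given $q$, and has $\mathrm{Reg}_T(0)=o(T)$ on all these instances. Then any price $p$ that it has on such an instance satisfies*
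$$p\ \ge\ \frac{q_1(\mu_1-\mu_2)\,\mu_n}{\mu_1\,Q_n}.$$

**(Proof Sketch).** While the best product is last, the attacker sends patient fake users who ignore it, at rate $Q_n\mu_1/\mu_n$. The feedback is then exactly that of an instance without fake users, in which customers are more patient and this product is the worst. The algorithm must therefore keep it last almost always. Appendix A gives the proof.

For example, take $\mu_1=1/n$ and the other click probabilities in $[\frac1{2n},\frac3{4n}]$. Then $s\ge1/4$ and $p\ge q_1/(8nQ_n)$. This is exponential in $n$ when the exit probabilities are bounded away from zero. The theorem applies to FORC once fake users can see its rankings.

## 5. Known Exit Probabilities: Exposure-Credit Ranking (ECR) Algorithm

Assume that $q_1,\dots,q_{n-1}$ are less than one and not all zero. Define
$$\rho=\max_{k<n}\frac{Q_k}{Q_{k+1}},\qquad w=\max_k\sum_{l\ge k}\frac{Q_l}{Q_k},\qquad B=\sqrt{n\rho}+\frac{5n}{1+\log_\rho n}.$$
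Note that $w\le\min\{n,1/\min_kq_k\}$. We now describe the three parts of ECR.

**Credits and Exposure.** The *exposure vector* of $\pi$ is given by $x^\pi_i=Q_{\pi^{-1}(i)}$. Write $f(j)=Q_1+\dots+Q_j$ and $y(A)=\sum_{i\in A}y_i$, and let
$$\mathcal P=\{y\ge0:\ y(A)\le f(|A|)\text{ for all }A\subseteq[n]\},\qquad \mathcal X=\{x\in\mathcal P:\ x([n])=f(n)\}.$$
Every $x\in\mathcal X$ satisfies $Q_n\le x_i\le1$. A set $A$ is *tight* for $y\in\mathcal P$ if $y(A)=f(|A|)$. Since $f$ is concave, a union of tight sets is tight.

For each quality level $\tau\in[0,1)$, product $i$ holds a credit $d_i(\tau)\ge0$. This is the exposure that it may claim on the grounds that $\mu_i>\tau$. Each $d_i$ is a nonincreasing step function.

To allocate exposure, start from $y=0$. Visit the intervals on which all credits are constant, from the highest levels to the lowest. On each interval, raise each $y_i$ in turn until it equals $d_i(\tau)$ or $i$ lies in a tight set. Call the result $y(\tau)$. Finally, make one more pass without the credit limits, which yields some $x\in\mathcal X$.

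Thus $y(\tau)$ is nonincreasing in $\tau$, and $y_i(\tau)\le\min\{x_i,d_i(\tau)\}$. Outside the largest tight set of $y(\tau)$, we have $y_i(\tau)=d_i(\tau)$.

**Ranking Decision.** The vector $x$ must be implemented by actual rankings. Each product should spend enough time at a visibility comparable to $x_i$, or else its estimate is cheap to manipulate. The next lemma is the source of the factor $B$.

**Lemma 1 (Schedule).** *For every $x\in\mathcal X$, one can compute in polynomial time a distribution $\xi$ on at most $2n$ rankings such that*
$$\sum_\pi\xi_\pi x^\pi=x,\qquad\sum_\pi\xi_\pi\min\{1,x_i^\pi/x_i\}\ge\frac1B\quad\text{for all }i.$$

**Readings.** A *run* displays one ranking $\pi$ for $m\ge1$ consecutive rounds. Let $C_k$ be its number of clicks at position $k$. For a confidence parameter $\lambda$, the *reading* of product $\pi(k)$ is
$$\hat g_k=\min\Big\{1,\ \frac{\hat a_k}{1-\sum_{l<k}\hat a_l}\Big\},\qquad\text{where}\quad\hat a_k=\frac{(\sqrt{C_k}+\sqrt\lambda)^2}{mQ_k}.\tag{3}$$
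We set $\hat g_k=1$ if $\sum_{l<k}\hat a_l\ge1$. Here $\hat a_k$ is an optimistic estimate of $S_k\mu_{\pi(k)}$. The observed exit positions are never used.

**Algorithm 1: Exposure-Credit Ranking (ECR)**

*Input:* the exit probabilities. Let $H=1+\lceil\log_2(1/Q_n)\rceil$, and set all credits to zero.

For each epoch $e=1,2,\dots$, let $N_e=2^{e+1}nB$ and $\lambda_e=3\ln N_e$. Perform $16H$ *blocks*, each with four steps.

1. **Allocate.** Compute $y(\cdot)$ and $x$ from the credits.
2. **Display.** Take $\xi$ from Lemma 1. Run each $\pi$ for $m_\pi=\lfloor N_e\xi_\pi\rfloor$ rounds, skipping empty runs.
3. **Estimate.** Let $g_i$ be the weighted average of product $i$'s readings in this block, with weights $m_\pi\min\{1,x_i^\pi/x_i\}$.
4. **Update Credits.** Set $d_i(\tau)\leftarrow d_i(\tau)+x_i$ for $\tau<g_i$, and $d_i(\tau)\leftarrow d_i(\tau)/2$ for $\tau\ge g_i$.

At the end of the epoch, replace $d(\tau)$ by the average of $y(\tau)$ over the epoch's blocks.

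Each block adds at most $n$ breakpoints to the credits, and $T$ rounds contain $O(H\log T)$ blocks. Hence ECR runs in polynomial time.

**Theorem 2 (Regret of ECR).** *Let $\Lambda=\ln\frac{n}{s\Delta Q_n}$. For all $T$ and $F$,*
$$\mathrm{Reg}_T(F)=O\left(\frac{wB}{s}\Big(F+\frac{n^2\Lambda^3}{s\Delta}\Big)\right),$$
*with an absolute implied constant.*

The bound depends on the smallest visibility only logarithmically: $\Lambda\le n\ln\rho+\ln(n/(s\Delta))$. The price does not depend on the gaps. The algorithm needs none of $F$, $T$, $s$, and $\Delta$.

**Proof of Theorem 2.** We let the algorithm continue after round $T$, with no further fake users, and bound its total regret. We first split the regret by quality level, then charge it to reading errors, and finally charge those errors to fake users. The lemmas are proved in Appendix B.

**Lemma 2 (Decomposing Regret).** *For every ranking, $r(\pi)\le\sum_{j<n}\Delta_j\big(f(j)-x^\pi([j])\big)$.*

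Let $\Theta=\bigcup_{j<n}[\mu_j-\Delta_j/2,\ \mu_j)$, which has measure at most $1/2$. For $\tau$ in the $j$th interval and $y\in\mathcal P$, define
$$L_\tau(y)=f(j)-y([j])+\sum_{i>j}y_i\ \ge0 .$$
Since $m_\pi\le N_e\xi_\pi$ and $x\ge y(\tau)$, Lemma 2 bounds the regret of a block by
$$N_e\sum_j\Delta_j\big(f(j)-x([j])\big)\ \le\ 2N_e\int_\Theta L_\tau(y(\tau))\,d\tau.\tag{4}$$
For the same $\tau$ and $j$, the error of the block at level $\tau$ is
$$\mathrm{err}(\tau)=\sum_{i\le j}\mathbb I(g_i\le\tau)+\sum_{i>j}x_i\,\mathbb I(g_i>\tau).$$
An overstated product counts only in proportion to its exposure. We use superscripts to index blocks.

**Lemma 3 (Credits Limit the Damage).** *Fix $\tau\in\Theta$ and an epoch with initial credits $d^1$. For any sequence of readings,*
$$\sum_bL_\tau(y^b(\tau))\le4H\,L_\tau(d^1(\tau))+6\sum_b\mathrm{err}^b(\tau),$$
*where the sums are over the blocks of the epoch.*

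For epoch $e$, let $X_e=N_e\sum_bL_\tau(y^b(\tau))$ and $Y_e=N_e\sum_b\mathrm{err}^b(\tau)$. Lemma 3 gives $X_1\le4HnN_1+6Y_1$. The function $L_\tau$ is affine, and later epochs start from an average over $16H$ blocks. So $X_e\le X_{e-1}/2+6Y_e$ for $e\ge2$, and
$$\sum_eX_e\le8HnN_1+12\sum_eY_e.$$
By the choice of $\Theta$, every block satisfies
$$\int_\Theta\mathrm{err}(\tau)\,d\tau\le\mathcal E:=\sum_i(\mu_i-g_i)^++\sum_ix_i\,(g_i-\mu_i-\Delta/2)^+.$$
Together with (4), this gives the pathwise bound
$$\sum_tr(\pi_t)\le8HnN_1+24\sum_eN_e\sum_{b\text{ in epoch }e}\mathcal E^b.\tag{5}$$

It remains to bound $\mathcal E$.

**Lemma 4 (Cost of Distorting a Run).** *Consider a run of length $m$, and let $\varphi$ be its random number of fake users. Given the past, with probability at least $1-2nme^{-\lambda}$,*
$$m\sum_k(\mu_{\pi(k)}-\hat g_k)^+\le\frac\varphi s,\qquad m\sum_kQ_k\Big(\hat g_k-\mu_{\pi(k)}-\frac\Delta4\Big)^+\le\frac{16w}s\Big(\varphi+\frac{72n\lambda}{s\Delta}\Big).$$

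Consider a block with $F_b$ fake users in which these bounds hold for every run. By Lemma 1, the weights in Step 3 sum to at least $N_e/B-2n\ge N_e/(2B)$. The normalized weights $\omega_i(\pi)$ therefore satisfy
$$\omega_i(\pi)\le\frac{2Bm_\pi}{N_e},\qquad x_i\,\omega_i(\pi)\le\frac{2Bm_\pi x_i^\pi}{N_e}.$$
Convexity of the positive part and Lemma 4 give
$$N_e\sum_i(\mu_i-g_i)^+\le\frac{2B}sF_b,\qquad N_e\sum_ix_i\Big(g_i-\mu_i-\frac\Delta4\Big)^+\le\frac{32wB}sF_b+K_e,$$
where $K_e=4608\,wBn^2\lambda_e/(s^2\Delta)$. Replacing $\Delta/4$ by $\Delta/2$ either makes the last sum zero or lowers it by at least $Q_n\Delta/4$. Hence
$$N_e\mathcal E\le\frac{34wB}sF_b+\Big(K_e-\frac{N_eQ_n\Delta}4\Big)^+.\tag{6}$$

We have $w\le n$ and $B\le6n/Q_n$. So the last term of (6) is positive only if $\ln N_e=O(\Lambda)$. There are $O(\Lambda)$ such epochs, each with $O(\Lambda)$ blocks and $\lambda_e=O(\Lambda)$. These terms total $O(wBn^2\Lambda^3/(s^2\Delta))$.

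Finally, Lemma 4 fails in a block with probability at most $2n/N_e^2$, and $\mathcal E\le n$ always. Failures add $O(H\sum_en^2/N_e)=O(Hn)$ to the expectation of (5). Since $8HnN_1=O(n^2B\Lambda)$ and $\sum_bF_b\le F$, the theorem follows. ∎

**Remark 2 (Approximate Visibilities).** Exact knowledge of $q$ is not needed. Theorem 2 holds with a larger constant if the true visibilities lie in $[(1-\eta)Q_k,(1+\eta)Q_k]$, where $\eta\le\min\{s\Delta/48,\ \min_kq_k/2\}$. Appendix B.5 gives the proof.

## 6. Lower Bounds with Known Exit Probabilities

Let $W_k=\sum_{l>k}Q_l$ be the total visibility below position $k$.

**Theorem 3 (Lower Bounds on the Price).** *Fix $q$ with $q_1>0$. If a transparent algorithm has price $p$ on every instance with these exit probabilities and $s\ge1/4$, then*
$$\text{(a)}\ \ p\ge\frac{q_1}{16\big(2k/(n-1)+W_k\big)}\ \ \text{for }1\le k<n,\qquad\text{(b)}\ \ p\ge\frac{q_1}{32}\min\Big\{\frac1{W_1},\sqrt{\frac{n-1}{W_1}}\Big\}.$$
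*Part (a) holds even if the algorithm is told $F$.*

**(Proof Sketch).** The attacker makes every product below position $k$ look promising, at a cost of about $W_k$ per round. It hides the best product whenever that product is shown higher. Some candidate occupies the top $k$ positions in only about a $k/n$ fraction of the rounds, which gives (a). For (b), testing candidates at the top is itself costly when all of them are bad. Appendix C gives the proof.

**Corollary 1 (Optimal Price).** *Let $q$ be known. The best price that a transparent algorithm can guarantee on all instances with $s\ge1/4$ is:*

1. *$\Theta(n/\log n)$, whenever $q_1,\dots,q_{n-1}$ lie in a fixed closed subinterval of $(0,1)$;*
2. *$\Theta\big(\sqrt{n\rho}+n/(1+\log_\rho n)\big)$, uniformly in $n$ and $\rho\ge2$, when $q_1=\dots=q_{n-1}=1-1/\rho$.*

*ECR attains both.*

As $\rho\to\infty$, customers see only the top product and the price diverges, in agreement with the impossibility for bandits. The factor $1/s$ in Theorem 2 also reflects a real obstacle.

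**Proposition 1.** *Let $q_1,\dots,q_{n-1}\in(0,1)$ be known, and let $1\le K<n$. There is an instance with $s=2^{-K-2}$ on which every transparent algorithm with $\mathrm{Reg}_T(0)=o(T)$ for all $\mu$ has price at least $q_1/(48s)$.*

## 7. Concluding Remarks

A platform that knows how far its real customers scroll can withstand an unknown number of fake users with an algorithm that is fully public. By Theorem 1, this knowledge cannot be learned from the manipulated traffic itself. It has to come from another source, such as a panel of verified customers.

Our bounds on the price match in the two regimes of Corollary 1. We have not determined the exact joint dependence on $s$ and a general vector $q$, and we have not optimized the additive term in Theorem 2. The guarantee also relies on the attacker being unable to edit real sessions.

## References

Beiglböck M, Juillet N (2016) On a problem of optimal transport under marginal martingale constraints. *Annals of Probability* 44(1).

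Bogunovic I, Losalka A, Krause A, Scarlett J (2021) Stochastic linear bandits robust to adversarial attacks. *AISTATS*. arXiv:2007.03285.

Degenne R, Garcelon E, Perchet V (2018) Bandits with side observations: Bounded vs. logarithmic regret. arXiv:1807.03558.

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*.

Ghaffari F, Sitaraman S, Liu X, Wang X, Hajiesmaili M (2025) Online learning to rank under corruption: A robust cascading bandits approach. arXiv:2511.03074.

Golrezaei N, Manshadi V, Schneider J, Sekar S (2020) Learning product rankings robust to fake users. arXiv:2009.05138. Published in *Operations Research* (2023).

Gupta A, Koren T, Talwar K (2019) Better algorithms for stochastic bandits with adversarial corruptions. *COLT*.

Joachims T, Swaminathan A, Schnabel T (2017) Unbiased learning-to-rank with biased feedback. *WSDM*.

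Lagrée P, Vernade C, Cappé O (2016) Multiple-play bandits in the position-based model. *NeurIPS*.

Lykouris T, Mirrokni V, Paes Leme R (2018) Stochastic bandits robust to adversarial corruptions. *STOC*.

Rangi A, Tran-Thanh L, Xu H, Franceschetti M (2022) Saving stochastic bandits from poisoning attacks via limited data verification. *AAAI*.

Resnick P, Sami R (2007) The influence limiter: Provably manipulation-resistant recommender systems. *RecSys*.

Singh A, Joachims T (2018) Fairness of exposure in rankings. *KDD*.

Wang X, Zuo J, Liu X, Lui JCS, Hajiesmaili M (2024) Stochastic bandits robust to adversarial attacks. arXiv:2408.08859.

Xie et al. (2025) Cascading bandits robust to adversarial corruptions. arXiv:2502.08077.

## Appendix A: Proof of Theorem 1

All our lower bounds use *imitation*. Suppose that a law $\bar P_\pi$ satisfies $\bar P_\pi\ge(1-\varepsilon)P_\pi$ on every outcome. On seeing $\pi$, the attacker sends a fake user with probability $\varepsilon$ and draws its outcome from $(\bar P_\pi-(1-\varepsilon)P_\pi)/\varepsilon$. The platform then observes $\bar P_\pi$. The rate $\varepsilon=1$ always works.

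An attacker with budget $F$ follows such a policy until the budget runs out. It agrees with the unlimited attacker whenever the latter uses at most $F$ fake users.

**Lemma 5 (Decoy).** *Let $\nu$ be an instance, and let an algorithm have $\mathrm{Reg}_T(0)=o(T)$ on an instance $\nu'$ for which it receives the same input. Suppose that every optimal ranking $\pi$ of $\nu'$ satisfies $P^{\nu'}_\pi\ge(1-\varepsilon)P^\nu_\pi$ and loses at least $c$ under $\nu$. Then any price on $\nu$ is at least $c/\varepsilon$.*

*Proof.* Imitate $\nu'$, at rate $\varepsilon$ on its optimal rankings and at rate one elsewhere. The expected number of rounds with other rankings is $o(T)$. For any $\delta>0$, the budget $(\varepsilon+\delta)T$ therefore suffices with probability $1-o(1)$, and the regret under $\nu$ is at least $cT-o(T)$. Let $T\to\infty$ and then $\delta\to0$. ∎

To prove Theorem 1, let $\varepsilon=Q_n\mu_1/\mu_n$. If $\varepsilon\ge1$, the claim follows from $p\ge1$. Otherwise define $\nu'$ by
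$$Q_k'=(1-\varepsilon)Q_k+\varepsilon\ \ (k\le n),\qquad\mu_1'=\frac{(1-\varepsilon)Q_n}{Q_n'}\,\mu_1,\qquad\mu_i'=\mu_i\ \ (i\ge2).$$
The $Q'_k$ decrease strictly from $Q'_1=1$, and $0<\mu_1'<Q_n\mu_1/\varepsilon=\mu_n$. So $\nu'$ is one of the instances in the theorem, and by (2) its optimal ranking $\pi$ puts product 1 last.

Under this ranking, $S_1,\dots,S_n$ are the same in both instances. We compare the probabilities in (1).

- For clicks above position $n$, we have $Q'_k\ge(1-\varepsilon)Q_k$.
- Exits above position $n$, and the click at position $n$, have exactly $1-\varepsilon$ times their original probability.
- The exit at position $n$ has probability $S_n\big((1-\varepsilon)Q_n(1-\mu_1)+\varepsilon\big)$.

Thus $P_\pi^{\nu'}\ge(1-\varepsilon)P_\pi^\nu$. Lemma 5 with $c=q_1(\mu_1-\mu_2)$ completes the proof. ∎

## Appendix B: Proof of Statements in Section 5

### B.1. Proof of Lemma 1

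We construct a doubly stochastic matrix $D$ with
$$\sum_kD_{ik}Q_k=x_i,\qquad\phi_i:=\sum_kD_{ik}\min\{1,Q_k/x_i\}\ge1/B.$$
Birkhoff's theorem then gives a distribution on rankings. The conic form of Carathéodory's theorem reduces its support to $2n$ while preserving these $2n$ sums. The weights still sum to one, because $x^\pi([n])=f(n)$ for every $\pi$.

*Moves.* Start with $D=0$. Let $\alpha_i$ and $\beta_k$ be the unassigned masses of product $i$ and position $k$, initially one. Position $k$ is *open* if $\beta_k>0$. We maintain $\sum\alpha_i=\sum\beta_k$, $\sum\alpha_ix_i=\sum\beta_kQ_k$, and
$$\Gamma(t):=\sum_k\beta_k(Q_k-t)^+-\sum_i\alpha_i(x_i-t)^+\ge0\quad\text{for all }t.$$
Initially this holds because $\sum_i(x_i-t)^+=\max_A\{x(A)-t|A|\}\le\max_j\{f(j)-tj\}=\sum_k(Q_k-t)^+$.

The two equalities imply that $\Gamma(t)=\sum\beta_k(t-Q_k)^+-\sum\alpha_i(t-x_i)^+$ as well. Evaluating the two forms at the largest and smallest open visibilities shows that $x_i$ lies between them whenever $\alpha_i>0$.

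Let $u$ and $v$ be open positions with visibilities nearest to $x_i$ from above and below, taking $u=v$ if one equals $x_i$. A *move* assigns some mass of $i$ to $u$ and $v$, in the proportions that give mean visibility $x_i$.

A move preserves both equalities, and leaves $\Gamma$ unchanged outside $(Q_v,Q_u)$. On $[Q_v,Q_u]$ the first sum in $\Gamma$ is affine, so $\Gamma$ is concave there and remains nonnegative.

*Order of moves.* First process the products in increasing order of $x_i$, making moves for $i$ until $\phi_i=1/B$ or $\alpha_i=0$. Then make moves until all mass is assigned. Each move is as large as these rules and the open capacities allow, so there are at most $3n$ moves.

Suppose that $i$ is the first product whose turn ends with $\alpha_i=0$ and $\phi_i<1/B$. Then

$(*)$ product $i$ used a position of visibility greater than $Bx_i$.

Otherwise $\min\{1,Q_l/x_i\}\ge Q_l/(Bx_i)$ on every position $l$ that it used, which gives $\phi_i\ge1/B$.

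Let $k$ be the last position with $Q_k\ge x_i$. Then $Q_k\le\rho x_i$. Every product $j$ processed so far has $x_j\le x_i$, so its mass on positions $1,\dots,k$ counts fully in $\phi_j$. The total mass assigned to these positions is thus less than $n/B$.

*Case $\rho<\sqrt n$.* Let $h=\lfloor\frac12\log_\rho n\rfloor\ge1$. Then $\rho^h\le B$. Also $n/B\le h$, since $1+\log_\rho n\le5h$. If $k\ge h$, one of the positions $k-h+1,\dots,k$ is still open. In any event, $i$ used only visibilities at most
$$Q_{\max\{1,k-h+1\}}\le\rho^{h-1}Q_k\le Bx_i,$$
contrary to $(*)$.

*Case $\rho\ge\sqrt n$.* Here $B\ge n$ and $B^2\ge n\rho$. Position $k$ is still open, so $(*)$ forces $Q_k>Bx_i$. Hence $k<n$ and
$$Q_{k+1}>Bx_i/\rho\ge(n/B)\,x_i.$$
For each product $j$ processed so far, mass on position $k+1$ counts in $\phi_j$ with weight at least $n/B$. So each has mass at most $1/n$ there, and $i$ has strictly less. Position $k+1$ is therefore still open, and $i$ used only visibilities at least $Q_{k+1}$. This gives $\phi_i\ge n/B$, a contradiction. ∎

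### B.2. Proof of Lemma 2

When sorted, the click probabilities in the first $k$ positions of $\pi$ are termwise at most $\mu_1,\dots,\mu_k$. Replacing one factor at a time gives
$$S_{k+1}(\pi)-S_{k+1}(\pi^\star)\le\sum_{l\le k}(\mu_l-\mu_{\pi(l)}).$$
Substituting in (2) and summing by parts,
$$r(\pi)\le\sum_lQ_l(\mu_l-\mu_{\pi(l)})=\sum_i\mu_i(Q_i-x_i^\pi)=\sum_{j<n}\Delta_j\big(f(j)-x^\pi([j])\big).\qquad∎$$

### B.3. Proof of Lemma 3

We omit $\tau$ from the notation. A block is *high* for $i$ if $g_i>\tau$, and *low* otherwise. We bound the two parts of
$$L(y)=\big(f(j)-y([n])\big)+2\sum_{i>j}y_i.\tag{7}$$

*Products $i>j$.* Let $U_i$ be the sum of $x_i^b$ over the high blocks. This is the total credit that $i$ receives. A low block removes $d_i^b/2$, so $\sum_{\text{low}}d_i^b\le2(d_i^1+U_i)$. Use $y_i\le x_i$ in high blocks and $y_i\le d_i$ in low blocks to get
$$\sum_by_i^b\le2d_i^1+3U_i.\tag{8}$$

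*Products $i\le j$.* The vector $d^1$ lies in $\mathcal P$. Restrict it to $[j]$ and raise these coordinates as far as $\mathcal P$ allows. This gives $z\in\mathcal P$ with $z([j])=f(j)$ and $d_i^1\le z_i\le1$ for $i\le j$. Call a block *short* for $i$ if $d_i\le x_i$ and $d_i<z_i$.

In a given block, let $J$ be the largest tight set of $y$. Then $z(J\cap[j])\le f(|J|)=y(J)$, and $d_i=y_i\le x_i$ outside $J$. Consequently,
$$f(j)-y([n])\le\sum_{i\in[j]\setminus J}(z_i-d_i)\le\sum_{i\le j}(z_i-d_i)\,\mathbb I(\text{the block is short for }i).\tag{9}$$

Fix $i\le j$, and let $\ell_i$ be its number of low blocks. Let $\psi(d)$ be the least integer $a\ge0$ with $2^ad\ge z_i$, truncated at $H$. A low block raises $\psi(d_i)$ by at most one, and a high block does not raise it.

A short high block replaces $d_i$ by $d_i+x_i\ge\max\{2d_i,Q_n\}$. Since $2^{H-1}Q_n\ge1$, it lowers $\psi$ by at least one. So there are at most $\psi(d_i^1)+2\ell_i$ short blocks in all. We claim that
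$$\sum_{b\text{ short}}(z_i-d_i^b)\le2H(z_i-d_i^1)+3\ell_i.\tag{10}$$

If $d_i^1<z_i/2$, the sum is at most $z_i(H+2\ell_i)$, which suffices. Otherwise there are at most $1+2\ell_i$ short blocks. If $\ell_i\ge1$, the sum is then at most $3\ell_i$. If $\ell_i=0$, the credit never falls and the sum is at most $z_i-d_i^1$. This proves (10).

Combining (7)–(10),
$$\sum_bL(y^b)\le2H\big(f(j)-d^1([j])\big)+4\sum_{i>j}d_i^1+3\sum_{i\le j}\ell_i+6\sum_{i>j}U_i\le4H\,L(d^1)+6\sum_b\mathrm{err}^b.\qquad∎$$

### B.4. Proof of Lemma 4

Index the click probabilities by position, so that $\mu_k$ means $\mu_{\pi(k)}$. Let $a_k=S_k\mu_k$, so that $\sum_{l<k}a_l=1-S_k$. We will use
$$\sum_k\frac{\mu_k}{S_k}\le\sum_k\Big(\frac1{S_{k+1}}-\frac1{S_k}\Big)\le\frac1s.\tag{11}$$

*Concentration.* The attacker decides on each round before the real customer acts. We may therefore draw $m$ independent outcomes from $P_\pi$ in advance, hidden from the attacker, and give them to the real customers in order. Let $X_k(m')$ count the clicks at position $k$ among the first $m'$ outcomes.

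For a binomial variable with mean $v$, Chernoff's bound on the tail beyond $u$, on either side, is $\exp(-(u\ln(u/v)-u+v))\le\exp(-(\sqrt u-\sqrt v)^2)$. By a union bound, with probability at least $1-2nme^{-\lambda}$,
$$\Big|\sqrt{X_k(m')}-\sqrt{m'Q_ka_k}\Big|\le\sqrt\lambda\quad\text{for all }k\text{ and all }m'\le m.$$
Assume this event. We have $C_k=X_k(m-\varphi)+\varphi_k$, where $\varphi_k$ counts fake clicks and $\sum_k\varphi_k\le\varphi$.

*Understatement.* Let $\varepsilon=\varphi/m$. Then $\hat a_k\ge(1-\varepsilon)a_k$ for all $k$. Each reading is nondecreasing in every $\hat a_l$, so
$$\hat g_k\ge\frac{(1-\varepsilon)S_k\mu_k}{(1-\varepsilon)S_k+\varepsilon}\ge\mu_k-\frac{\varepsilon\mu_k}{S_k}.$$
The first claim follows from (11).

*Overstatement.* Let $\theta=s\Delta/24$. Two applications of $(a+b)^2\le(1+\theta)a^2+(1+1/\theta)b^2$ give
$$\hat a_k\le(1+\theta)^2a_k+u_k\le(1+3\theta)a_k+u_k,\qquad u_k=\frac{2\varphi_k+6\lambda/\theta}{mQ_k}.\tag{12}$$
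Put $V_k=\sum_{l<k}u_l$ and $E=\sum_kQ_ku_k\le(2\varphi+6n\lambda/\theta)/m$. Since visibility is nonincreasing, $Q_kV_k\le E$.

Suppose first that $V_k\le S_k/4$. Then
$$1-\sum_{l<k}\hat a_l\ \ge\ S_k-3\theta(1-S_k)-V_k\ \ge\ S_k/2,$$
and so
$$\hat g_k-\mu_k\le\frac{2(3\theta+u_k+\mu_kV_k)}{S_k}\le\frac\Delta4+\frac{2u_k}s+\frac{2\mu_kV_k}{S_k}.$$
By (11), these positions contribute at most $4E/s$ to $\sum_kQ_k(\hat g_k-\mu_k-\Delta/4)^+$.

The remaining positions, if any, form a suffix starting at some $k_0$ with $V_{k_0}>s/4$. They contribute at most $\sum_{k\ge k_0}Q_k\le wQ_{k_0}\le4wE/s$. The total is at most $8wE/s$, which gives the second claim. ∎

### B.5. Proof of Remark 2

Let $\tilde Q_k$ be the true visibilities. Three steps change.

First, $\tilde Q_k-\tilde Q_{k+1}\le(q_k+2\eta)Q_k\le2(Q_k-Q_{k+1})$. By (2), Lemma 2 holds with an extra factor of two.

Second, the mean click counts change by a factor in $[1-\eta,1+\eta]$. The outer inequality of (12) still holds, because $(1+\theta)^2(1+\theta/2)\le1+3\theta$.

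Third, the understatement bound holds with $\varepsilon+\eta$ in place of $\varepsilon$. Since $\eta/s\le\Delta/4$, it gives $m\sum_k(\mu_k-\hat g_k-\Delta/4)^+\le\varphi/s$. This suffices if we shrink each interval of $\Theta$ to $[\mu_j-\Delta_j/2,\ \mu_j-\Delta_j/4)$, which costs another factor of two in (4). ∎

## Appendix C: Proof of Statements in Section 6

### C.1. Proof of Theorem 3

In instance $\nu_1$, product 1 has click probability $1/4$ and all others have zero. For $i\ge2$, instance $\nu_i$ is the same except that product $i$ has click probability $1/2$. All these instances have $s\ge3/8$.

For a ranking $\pi$, let $I(\pi)$ consist of $1$ and all $i\ge2$ ranked below position $k$. Define, outcome by outcome,
$$\bar P_\pi=\frac1{Z_\pi}\max_{i\in I(\pi)}P_\pi^{\nu_i},$$
where $Z_\pi$ is the normalizing constant. The total variation distance between $P_\pi^{\nu_i}$ and $P_\pi^{\nu_1}$ is at most $x_i^\pi/2$, so $Z_\pi\le1+W_k/2$. Under any $\nu_i$ with $i\in I(\pi)$, the attacker can thus imitate $\bar P_\pi$ at rate $1-1/Z_\pi\le W_k/2$. Under the other instances it uses rate one.

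With unlimited imitation, the observed history has the same law in all $n$ instances. Under this law, let $T_i$ count the rounds in which $i$ is in the top $k$ positions. Choose $i\ge2$ minimizing $\mathbb ET_i$, and put $\gamma=\mathbb ET_i/T\le k/(n-1)$.

Under $\nu_i$, the expected number of fake users is at most $(\gamma+W_k/2)T$. By Markov's inequality, any budget $F\ge(2\gamma+W_k)T$ suffices with probability at least $1/2$. On that event $T_i\le F$, because every round counted by $T_i$ is fake. Each other round loses at least $q_1/4$. Therefore
$$\mathrm{Reg}_T(F)\ge q_1(T-F)/8.$$
Since $p\ge1$, this implies
$$pF\ge q_1T/16-o(T).\tag{13}$$

Taking $F=(2k/(n-1)+W_k)T$ proves (a). This budget does not depend on the algorithm, so it can be announced in advance.

For (b), take $k=1$. Under $\nu_1$, the budget $W_1T$ suffices with probability $1-o(1)$. Each round in which product 1 is not first loses at least $q_1/4$. Hence
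$$q_1(n-1)\gamma/4\le pW_1+o(1).$$
Substituting this in (13) with $F=(2\gamma+W_1)T$, and letting $T\to\infty$,
$$\frac{8p^2W_1}{q_1(n-1)}+pW_1\ge\frac{q_1}{16}.$$
One of the two terms is at least $q_1/32$, which gives (b). ∎

### C.2. Proof of Corollary 1

In part 1, $\rho$ and $w$ are bounded, so Theorem 2 gives price $O(n/\log n)$. If all $q_l\ge a$, then $W_k\le e^{-ak}/a$. For large $n$, Theorem 3(a) with $k=\lceil(\ln n)/a\rceil$ gives the matching lower bound.

In part 2, $w\le2$, so Theorem 2 gives price $O(B)$. Also $W_k\le2\rho^{-k}$. Let $L=\log_\rho n$. Theorem 3(a) with $k=\lceil L\rceil$ gives $p=\Omega(n/(1+L))$. If $\rho\ge n$, Theorem 3(b) gives $p=\Omega(\sqrt{n\rho})$. If $\rho<n$, then $\sqrt{n\rho}\le n\,2^{-(L-1)/2}=O(n/(1+L))$, so the first bound suffices. ∎

### C.3. Proof of Proposition 1

Take $K$ products with click probability $1/2$, one with $3/4$, and the rest with zero. Let $\pi$ display them in this order. Choose $\varepsilon$ with $\varepsilon/(1-\varepsilon)=3\cdot2^{-K}$, so that $\varepsilon\le12s$.

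At rate $\varepsilon$, send fake users who exit according to $q$ and never click. By (1), the feedback under $\pi$ is that of an instance with the same $q$ and with $S'_k=(1-\varepsilon)S_k+\varepsilon$. Its click probabilities are
$$\mu'_{\pi(k)}=\frac{\mu_{\pi(k)}S_k}{S_k+3\cdot2^{-K}}.$$
They decrease strictly to $1/5$ at position $K$, equal $3/16$ at position $K+1$, and vanish afterwards. The optimal rankings of this instance therefore agree with $\pi$ on the first $K+1$ positions. They all give the same feedback law, and each loses at least $q_1/4$ in the true instance. Lemma 5 gives $p\ge q_1/(48s)$. ∎
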